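\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Certifiably 1-Lipschitz ReLU and spline networks\\
are universal only for the Euclidean norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

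\begin{document}
\maketitle

\begin{abstract}
The usual certificate for the $\ell^p$ Lipschitz constant of a network is the product of the
operator norms of its weights. For $p=2$, ReLU networks with certificate one were recently shown
to approximate every 1-Lipschitz map. We prove that this fails for every other $p$, already for
scalar functions of two variables, and even if each neuron chooses its own 1-Lipschitz activation.
For $p=1$ and $p=\infty$, no finite certificate suffices in dimension three, and classifying
$\{0,1\}^d$ with unit margin requires, in the worst case, a certificate of $2^{d/2}$ up to
polynomial factors. The cause is a capacity bound independent of depth, width and activations:
$\ell^\infty$-certified networks have Gaussian complexity $O(\sqrt{\log(2dn)/n})$ on $n$ points.
For $1<p<\infty$, the loss is at most logarithmic in the accuracy. Sorting activations remove the
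dependence on the accuracy for every $p$, at a price of exact order $\sqrt d$ when $p=1$.
\end{abstract}

\section{Introduction}

A network is 1-Lipschitz for the $\ell^p$ norm if its activations are 1-Lipschitz and its weights
have operator $p$-norm at most one. Neumayer, Goujon, Bohra and Unser~\cite{neumayer} showed that,
under this constraint, learnable linear splines are the most expressive coordinatewise
activations. They left open whether the resulting networks approximate all 1-Lipschitz functions.
Goujon~\cite{goujon} recently settled the case $p=2$, where ReLU is already enough; Murari, Furuya
and Sch\"onlieb~\cite{murari} gave a second proof, with rates. For $p=\infty$, universality fails
with ReLU~\cite{huster,neumayer}. Zhang, Jiang, He and Wang~\cite{zhang} extended this failure to
all coordinatewise activations, and showed that a factor of order $d$ can be lost in the certified
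radius on $\{0,1\}^d$. Sorting activations, which are not coordinatewise, are universal for
$p=\infty$~\cite{anil}. For intermediate $p$, ReLU networks are known not to represent $|x|$
exactly~\cite{neumayer}, but this is also true for $p=2$ and so says nothing about density.
We answer the question for all $p$, and we estimate how much the certificate must be relaxed when
the answer is negative. The loss is largest for $p=1$ and $p=\infty$, the two other exponents for
which the operator norm is easy to compute~\cite{hendrickx}. There it is exponential in the
dimension.

For $p\in[1,\infty]$, let $\N_p$ consist of the maps
$A_D\circ\sigma_{D-1}\circ\cdots\circ\sigma_1\circ A_1$ of any depth and widths, where
$A_j(x)=W_jx+b_j$ with $\|W_j\|_{p\to p}\le1$, and $\sigma_j$ applies an arbitrary 1-Lipschitz
function $\R\to\R$ to each coordinate. These functions may differ from neuron to neuron. We say
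that the networks in $L\N_p$ have \emph{certificate} $L$.

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$, $p\ne2$.
\begin{enumerate}
  \item[(a)] The function $|x|$ is not a uniform limit on $[-1,1]$ of networks in $\N_p$ with
    nondecreasing activations, such as ReLU.
  \item[(b)] The $\ell^p$ distance to $\{(0,0),(2,2)\}$ is not a uniform limit on $[0,4]^2$ of
    networks in $\N_p$.
  \item[(c)] For every $L$, there are $d,m$ and a 1-Lipschitz map $\ell^p_d\to\ell^p_m$ that is
    not a pointwise limit of networks in $L\N_p$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $d\ge2$ and $m\ge1$. The class $\N_p$ is dense, uniformly on compact sets, in the 1-Lipschitz
maps $\ell^p_d\to\ell^p_m$ if and only if $p=2$.
\end{corollary}

\begin{proof}
For $p=2$ this is~\cite[Theorem~1]{goujon}. Otherwise, restrict to two input coordinates and one
output coordinate, and apply Theorem~\ref{thm:main}(b).
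\end{proof}

Our central estimate says that, for $p=\infty$, the whole class has the capacity of its linear
members, up to a logarithm.

\begin{theorem}\label{thm:capacity}
Let $\xi_1,\dots,\xi_n\in[-1,1]^d$ and let $g_1,\dots,g_n$ be independent standard Gaussians.
With an absolute constant $C$,
\[
  \E\,\sup_N\ \frac1n\sum_{i=1}^n g_iN(\xi_i)\ \le\ C\sqrt{\frac{\log(2dn)}{n}},
\]
where $N$ ranges over all scalar networks in $\N_\infty$ with $N(0)=0$.
\end{theorem}

The constraint in $\N_\infty$ is the classical $\ell^1$ bound on the incoming weights of each
neuron. It covers all networks of path norm at most one (Lemma~\ref{lem:closure}). For one fixed
activation, the first capacity bounds in this setting were exponential in the
depth~\cite{bartlett,neyshabur}. Golowich, Rakhlin and Shamir~\cite{golowich} improved them to
$O(\sqrt{(D+\log d)/n})$; see~\cite{barron} for related path-norm bounds. A bound that grows with
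$D$ cannot rule out density. Theorem~\ref{thm:capacity} can, and it leads to the following
dichotomy.

Let $L_p(d,\varepsilon)$ be the infimum of the certificates with which every function on
$[0,1]^d$ that is 1-Lipschitz for $\ell^p$ can be approximated within $\varepsilon\le1/4$. Let
$B_p(d)$ be the infimum of the certificates with which every labelling
$y:\{0,1\}^d\to\{\pm1\}$ can be classified with unit margin, that is, $y(x)N(x)\ge1$ for all $x$.
Every labelling is 2-Lipschitz, so an exact certificate would give $B_p(d)=2$.

\begin{theorem}\label{thm:price}
\begin{enumerate}
  \item[(a)] Let $p\in\{1,\infty\}$. Then
    \[
      L_p(d,\varepsilon)\ge c_d\,\frac{\varepsilon^{1-d/2}}{\sqrt{\log(1/\varepsilon)}},
      \qquad
      c\,d^{-3/2}\,2^{d/2}\le B_p(d)\le\pi d\,2^{d/2}.
    \]
    For each integer $1\le s<d/2$, some $f\in C^s([0,1]^d)$ is not a uniform limit of networks in
    $L\N_p$ for any finite $L$.
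  \item[(b)] Let $1<p<\infty$. Then
    \[
      L_p(d,\varepsilon)\le C_{p,d}\log(1/\varepsilon),
      \qquad
      B_p(d)\le C_p\,d^{\,C_p}.
    \]
    If $p\ge2$, then more precisely $2\,d^{1/2-1/p}\le B_p(d)\le4\pi p\,d^{1/2-1/p}$.
\end{enumerate}
\end{theorem}

Part (a) is also a statement about Hilbert's thirteenth problem. Every continuous function on a
cube is a superposition of additions and continuous functions of one variable~\cite{kolmogorov},
while finite smooth superpositions do not suffice for smooth functions~\cite{vitushkin}. By
part~(a), some $C^1$ function of three variables is not even a limit of superpositions of
additions and univariate Lipschitz functions, of any size and depth, as long as the Lipschitz
bounds given by the chain rule stay bounded. This applies in particular to Kolmogorov--Arnold
networks~\cite{kan}.

Finally, let $\So_p$ be defined like $\N_p$, except that each activation layer sorts some disjoint
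pairs of coordinates and leaves the other coordinates unchanged.

\begin{theorem}\label{thm:sort}
Let $1\le p<\infty$ and $L=d^{|1/2-1/p|}$. Every 1-Lipschitz function $\ell^p_d\to\R$ is a limit
of networks in $L\So_p$, uniformly on compact sets. For $p=1$, this is false for every
$L<\sqrt d/22$.
\end{theorem}

We do not know whether a finite certificate suffices for $\N_p$ in a fixed dimension $d\ge2$ when
$1<p<\infty$, $p\ne2$, or in dimension two when $p\in\{1,\infty\}$. The optimal $L$ in
Theorem~\ref{thm:sort} also remains open for $p\notin\{1,2\}$.

\section{Proof}

\subsection{Overview}

We begin with the ideas. Complete arguments follow in the later subsections.

\begin{enumerate}
  \item \emph{Energies.} On a finite set of inputs, each neuron is a vector of values, which we
    measure with a seminorm. If neither the weights nor the activations can increase this energy,
    no network can (Section~\ref{sec:blocks}). For $p\ne2$, the weights respect every small smooth
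    perturbation of a Euclidean norm. We lower the norm slightly near one input coordinate, chosen
    so that activations cannot exploit the change. This gives Theorem~\ref{thm:main}
    (Section~\ref{sec:rigid}).
  \item \emph{Capacity.} For $p=\infty$, we look for the neuron that correlates best with
    Gaussian noise, with a bonus for having a wide range (Section~\ref{sec:capacity}).
    \begin{itemize}
      \item An affine layer only takes averages, so it never creates a new best neuron.
      \item An activation can bend its input only in proportion to the range it gives up. To
        create a new best neuron, it must therefore move in a direction strongly correlated with
        the noise.
      \item For a proximal step, a translation argument shows that this is unlikely, however many
        neurons compete.
      \item A folding activation such as $|t|$ is not a proximal step. We split it into proximal
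        steps in the plane by the shrinking rotation of~\cite{goujon}. The device that proves
        universality for $p=2$ thus disproves it for $p=\infty$.
    \end{itemize}
  \item \emph{Random signs.} For $1<p<\infty$, we encode the grid cell containing the input by a
    product of random signs. By hypercontractivity, one linear layer of bounded norm can attach an
    arbitrary label to each cell. Each dyadic scale then has constant cost
    (Section~\ref{sec:price}).
  \item \emph{Sorting.} We store a Euclidean vector $h$ as the function $g\mapsto\ip gh$ on
    Gaussian space. Spectral-norm contractions become averaging operators, and taking the absolute
    value of a coordinate becomes sorting. This transfers the theorem of~\cite{goujon} to every
    finite $p$. An energy built from Reed--Muller codes shows that the resulting bound is sharp
    for $p=1$ (Section~\ref{sec:sort}).
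\end{enumerate}

\subsection{Setting}

We write $\ell^p_d$ for $\R^d$ with the $\ell^p$ norm, $p'$ for the conjugate exponent, and
$x_1,\dots,x_d$ for the coordinate functions. The letters $c$ and $C$ denote positive constants
depending only on their subscripts. If $\sigma$ is 1-Lipschitz, so is $t\mapsto a\sigma(t/a)$ for
$a>0$. Hence neurons can be rescaled freely, and any network whose operator norms have product at
most $L$ lies in $L\N_p$.

\begin{definition}[Energies]
Let $X\subset\R^d$ be finite. An \emph{energy} is a seminorm $\En$ on $\R^X$ that vanishes on
constants. It is a \emph{$q$-energy} if $\En(u)=\|Tu\|_{L^q}$ for a linear map $T$ into some $L^q$
space. For a map $F=(F_j)_j$ defined on $X$, put $\En_p(F)=\|(\En(F_j))_j\|_p$.
\end{definition}

\begin{definition}[Path norm]
The \emph{path norm} of a scalar network with 1-Lipschitz coordinatewise activations and
arbitrary weights is $|W_D|\cdots|W_1|\mathbf 1$, where $|W|$ is the entrywise absolute value.
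\end{definition}

\subsection{Building blocks}\label{sec:blocks}

\begin{lemma}[Closure properties]\label{lem:closure}
\begin{enumerate}
  \item[(a)] For fixed input and output dimensions, $\N_p$ and $\So_p$ are convex and symmetric.
  \item[(b)] A scalar network of path norm $L$ lies in $L\N_\infty$. In particular, every scalar
    network in $\N_1$ with $d$ inputs lies in $d\,\N_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Symmetry is clear. For convexity we follow~\cite{goujon}. Let $\alpha,\beta>0$ with
$\alpha+\beta=1$. Apply the isometry $x\mapsto(\alpha^{1/p}x,\beta^{1/p}x)$, and run rescaled
copies of $N_1$ and $N_2$ in parallel to obtain $(\alpha^{1/p}N_1(x),\beta^{1/p}N_2(x))$. Then
apply $(u,v)\mapsto\alpha^{1/p'}u+\beta^{1/p'}v$, which has norm one by H\"older's inequality.

(b) Give each input the weight $1$, and give a neuron with incoming weights $W_l$ the weight
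$a=\sum_l|W_l|a_l$. Neurons of weight zero are constant and can be absorbed in the biases.
Dividing every other neuron by its weight makes all absolute row sums equal to one, and divides
the output by its path norm. In $\N_1$, the total weight of a layer cannot increase from one layer
to the next, so the path norm is at most $d$.
\end{proof}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $q<\infty$ lie between $p$ and $2$, endpoints included, and let $\En$ be a $q$-energy. Let
$N\in\N_p$, and suppose that $\En(\sigma\circ u)\le\En(u)$ for all $u\in\R^X$ and all activations
$\sigma$ of $N$. Then $\En_p(N)\le\En_p(\mathrm{id})$.
\end{lemma}

\begin{proof}
Activations and biases do not increase $\En_p$. It remains to check that a matrix with
$\|W\|_{p\to p}\le1$ acts as a contraction on $\ell^p(L^q)$, which is the classical theorem of
Marcinkiewicz and Zygmund~\cite{mz}. For $p\le q\le2$, finite-dimensional subspaces of $L^q$ embed
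isometrically in $L^p$, and on $\ell^p(L^p)$ the claim follows from Fubini's theorem. For
$2\le q\le p$, apply this to $W^\top$ on $\ell^{p'}(L^{q'})$ and use duality.
\end{proof}

\begin{lemma}[Perturbed Euclidean norms]\label{lem:perturb}
Let $q>1$ not be an integer, let $k\ge2$, and let $\Psi:\R^k\to\R$ be even, homogeneous of degree
$q$, and $C^\infty$ away from $0$. For small $\eta>0$, the function
$(\|v\|_2^q-\eta\Psi(v))^{1/q}$ is a norm on $\R^k$ that embeds isometrically in $L^q$.
\end{lemma}

\begin{proof}
This is standard (see, e.g.,~\cite{koldobsky}). The transform
$\rho\mapsto\int_{S^{k-1}}|\ip\theta\cdot|^q\rho(\theta)\,d\theta$ multiplies spherical harmonics
of degree $2j$ by
\[
  C_{k,q}\,\frac{(-1)^j\,\Gamma(j-q/2)}{\Gamma(-q/2)\,\Gamma(j+(q+k)/2)} .
\]
These numbers are nonzero and decay polynomially, so the transform is a bijection of the even
$C^\infty$ functions on the sphere. Thus $\Psi$ is the transform of a bounded function, while
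$\|\cdot\|_2^q$ is the transform of a positive constant. For small $\eta$, the function
$\|\cdot\|_2^q-\eta\Psi$ is the transform of a positive density.
\end{proof}

\subsection{Rigid directions, and proof of Theorem~\ref{thm:main}}\label{sec:rigid}

In the next lemma, $R$ will contain the pairs formed by the increments of a neuron before and
after an activation.

\begin{lemma}[Rigid directions]\label{lem:rigid}
Let $q>1$ not be an integer and let $k\ge2$. Let $R\subset\R^k\times\R^k$ be closed and invariant
under multiplication by real scalars, with $|w_i|\le|v_i|$ for all $(v,w)\in R$ and all $i$. Let
$a\in\R^k$ have no zero entry, and suppose that
\begin{equation}\label{eq:rigid}
  (a,w)\in R\ \text{ and }\ \|w\|_2=\|a\|_2\qquad\Longrightarrow\qquad w=\pm a .
\end{equation}
Let $Y$ be a finite set of vectors not parallel to $a$. Then there is a norm $\|\cdot\|_*$ that
embeds isometrically in $L^q$ and satisfies
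\[
  \|w\|_*\le\|v\|_*\ \text{ for }(v,w)\in R,\qquad
  \|a\|_*<\|a\|_2,\qquad
  \|y\|_*=\|y\|_2\ \text{ for }y\in Y .
\]
\end{lemma}

\begin{proof}
Assume $\|a\|_2=1$. We claim that there are a neighbourhood $U$ of $a$ in the unit sphere and
$\beta>0$ such that
\begin{equation}\label{eq:strict}
  1-\|w\|_2^q\ \ge\ \beta\min_\pm\|w\pm v\|_2
  \qquad\text{for all }(v,w)\in R\text{ with }v\in U\cup(-U).
\end{equation}
By symmetry, consider $v\in U$. Take $U$ so small that the entries of $v$ have the signs of those
of $a$, and modulus at least some $\beta_0>0$. If $w$ has the strict sign pattern of $a$ or of
$-a$, then
\[
  2(1-\|w\|_2^q)\ge1-\|w\|_2^2=\sum_i(|v_i|-|w_i|)(|v_i|+|w_i|)\ge\beta_0\min_\pm\|w\pm v\|_2 .
\]
The other vectors $w$ form a closed set avoiding $\pm a$. By \eqref{eq:rigid} and compactness,
for such $w$ the norm $\|w\|_2$ is bounded away from $1$ once $U$ is small enough. Since
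$\|w\pm v\|_2\le2$, the claim follows.

Shrink $U$ further so that it contains no multiple of a vector in $Y$. Choose $\Psi\ge0$ as in
Lemma~\ref{lem:perturb}, with $\Psi(a)>0$ and vanishing on the sphere outside $U\cup(-U)$. Put
$\|v\|_*^q=\|v\|_2^q-\eta\Psi(v)$. Only the first property needs proof, and we may assume
$\|v\|_2=1$. If $v\notin U\cup(-U)$, then $\|w\|_*\le\|w\|_2\le1=\|v\|_*$. Otherwise, let $\Lambda$
be the Lipschitz constant of $\Psi$ on the unit ball. Since $\Psi$ is even, \eqref{eq:strict} gives
\[
  \|v\|_*^q-\|w\|_*^q\ge(\beta-\eta\Lambda)\min_\pm\|w\pm v\|_2 ,
\]
which is nonnegative for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a non-integer $q$ strictly between $p$ and $2$. For an ordered set $X=(\xi_0,\dots,\xi_k)$,
write $\Delta u=(u(\xi_i)-u(\xi_{i-1}))_{i=1}^k$. The inequality of Lemma~\ref{lem:energy} passes
to pointwise limits, so in each case it suffices to show that the target violates it.

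(a) Take $X=(-1,0,1)$, so that $\Delta x=(1,1)$ and $\Delta|x|=(-1,1)$. Let $R$ be the set of
pairs in which each $w_i$ lies between $0$ and $v_i$. It contains
$(\Delta u,\Delta(\sigma\circ u))$ whenever $\sigma$ is nondecreasing and 1-Lipschitz. Apply
Lemma~\ref{lem:rigid} with $a=(1,1)$ and $Y=\{(-1,1)\}$. The $q$-energy $\En(u)=\|\Delta u\|_*$
is not increased by these activations, but $\En(|x|)=\sqrt2>\En(x)$.

(c) For $p>2$, take $X=\{0,e_1,\dots,e_d\}$ and the 2-energy
$\En(u)^2=\sum_i(u(e_i)-u(0))^2$. Every scalar $N\in L\N_p$ satisfies
\begin{equation}\label{eq:star}
  \Bigl(\sum_{i=1}^d(N(e_i)-N(0))^2\Bigr)^{1/2}\le L\,d^{1/p}.
\end{equation}
Approximating $\|x\|_p$ therefore requires $L\ge d^{1/2-1/p}$. For $p<2$, take $X=(0,1,\dots,m)$,
$\En(u)=\|\Delta u\|_2$, and the 1-Lipschitz curve $F(t)=(\min(1,\relu(t-j)))_{j=0}^{m-1}$. Here
$\En_p(F)=m^{1/p}$ and $\En_p(\mathrm{id})=\sqrt m$, so $L\ge m^{1/p-1/2}$.

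(b) Let $f$ be the distance function in the statement. For $p=\infty$ we have $f(0)=0$ and
$f(e_1)=f(e_2)=1$, which violates \eqref{eq:star} with $L=1$. For $p<\infty$, take
$X=((0,0),(1,1),(2,2),(4,0))$. Then
\[
  \Delta x_1=(1,1,2),\qquad\Delta x_2=(1,1,-2),\qquad\Delta f=2^{1/p}(1,-1,2).
\]
Let $R$ be the set of pairs with $|w_i|\le|v_i|$ for all $i$ and $|\sum_iw_i|\le|\sum_iv_i|$. It
contains $(\Delta u,\Delta(\sigma\circ u))$ for every 1-Lipschitz $\sigma$. The vector
$a=\Delta x_2$ satisfies \eqref{eq:rigid}, because $\pm a$ are the only vectors
$(\pm1,\pm1,\pm2)$ with sum zero. With $Y=\{\Delta x_1,\Delta f\}$, Lemma~\ref{lem:rigid} gives a
$q$-energy that no activation increases, and
\[
  \En(f)^p=2\cdot6^{p/2}>\En(x_1)^p+\En(x_2)^p .\qedhere
\]
\end{proof}

\subsection{Capacity, and proof of Theorem~\ref{thm:capacity}}\label{sec:capacity}

The next lemma bounds the correlation of Gaussian noise with a direction that is itself selected
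by the noise. The bound does not depend on the number of candidates.

\begin{lemma}[Monotone selection]\label{lem:select}
Let $I$ be a finite ordered set, and let $z_\nu\in\R^k$ and $a_\nu\in\R$ for $\nu\in I$. Let $G$
be a standard Gaussian vector, and let $\nu^*$ be the first index maximizing
$\ip G{z_\nu}+a_\nu$. Let $S\subset I$, and let $V_\nu$, $\nu\in S$, be vectors of norm $\sqrt n$
with
\begin{equation}\label{eq:monotone}
  \ip{z_\nu-z_{\nu'}}{V_\nu-V_{\nu'}}\ge0\qquad\text{for all }\nu,\nu'\in S .
\end{equation}
Then, for every $\tau>0$,
\[
  \Pr\bigl[\nu^*\in S\text{ and }\ip G{V_{\nu^*}}<-\tau\bigr]\le e^{-\tau^2/(2n)} .
\]
\end{lemma}

\begin{proof}
For $\nu\in S$, let $E_\nu$ be the set of $G$ for which $\nu^*=\nu$ and $\ip G{V_\nu}<-\tau$. Put
$t=\tau/n$. Let $G\in E_\nu$ and $G'\in E_{\nu'}$ with $\nu\ne\nu'$. Adding the two maximality
inequalities, one of which is strict by the tie-breaking rule, gives
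$\ip{G-G'}{z_\nu-z_{\nu'}}>0$. By \eqref{eq:monotone}, $G+tV_\nu\ne G'+tV_{\nu'}$. The translates
$E_\nu+tV_\nu$ are therefore disjoint. If $\gamma$ is the law of $G$,
\[
  1\ge\sum_{\nu\in S}\gamma(E_\nu+tV_\nu)
  =\sum_{\nu\in S}\int_{E_\nu}e^{-t\ip G{V_\nu}-t^2n/2}\,d\gamma
  \ge e^{\tau^2/(2n)}\sum_{\nu\in S}\gamma(E_\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
By separability of $\R^n$ and monotone convergence, it suffices to treat a finite family of
networks. Set
\[
  J=n+2,\qquad\theta=\frac\pi J,\qquad
  \alpha=\frac{1-\cos^J\theta}2\le\frac{\pi^2}{4J},\qquad\tau=\sqrt{6n\log J}.
\]

\emph{Step 1: bending costs range.}
Call \emph{signal} the function on $[-1,1]^d$ computed by an input or by one coordinate of a
layer. A change of sign or an additive constant in a signal can be undone by the next layer.
Using this freedom layer by layer, we give every signal $u$ a \emph{radius} $r\in[0,1]$ with
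$|u|\le r$.
\begin{itemize}
  \item Inputs have radius $1$.
  \item An affine signal becomes $\sum_lW_lu_l$, without bias, where $\sum_l|W_l|\le1$. Its radius
    is $\sum_l|W_l|r_l$.
  \item Consider $\sigma(u)$, where $u$ has radius $r$. Shift $\sigma$ so that
    $\sigma([-r,r])=[-r',r']$, and choose its sign so that $\sigma(t_-)=-r'$ and $\sigma(t_+)=r'$
    for some $-r\le t_-\le t_+\le r$. The new radius is $r'$.
\end{itemize}
Each network is now $N=u-u(0)$, where $u$ is its output signal and $|u|\le1$.

For an activation, let $\delta=r-r'\ge0$ and $\phi(t)=t-\sigma(t)$ on $[-r,r]$. This function is
nondecreasing and 2-Lipschitz. Since $t_+-t_-\ge2r'$, we have $r-t_+\le2\delta$, so
\[
  \phi(r)\le r-r'+(r-t_+)\le3\delta .
\]
Symmetrically, $\phi(-r)\ge-3\delta$. Extend $\phi$ continuously by constants outside $[-r,r]$.
Then
\begin{equation}\label{eq:bend}
  |\phi|\le3\delta\quad\text{on }\R .
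\end{equation}

\emph{Step 2: damping.}
Replace each activation $\mathrm{id}-\phi$ by $\mathrm{id}-(1-\alpha)\phi$, and keep the numbers
$r$ assigned in Step~1. A signal of radius $r$ changes by at most $3\alpha(1-r)$. This follows by
induction. At an affine signal, use $\sum_l|W_l|(1-r_l)\le1-r$. At an activation, use
\eqref{eq:bend} and the fact that $\mathrm{id}-\phi$ is 1-Lipschitz. In particular, each output
changes by at most $3\alpha$.

\emph{Step 3: the spiral.}
Identify each damped signal with its vector of values at $\xi_1,\dots,\xi_n$. We work in $\C^n$
with its real inner product. For an activation with input $u\in\R^n$, put
\[
  \psi=\phi(u),\qquad v=u-\psi/2,\qquad
  z_j=v+(\cos\theta\,e^{\ii\theta})^j\,\psi/2\qquad(0\le j\le J),
\]
and give $z_j$ the radius $r-j\delta/J$. This is Alexander's half-turn between two
configurations~\cite{alexander}, discretized with the shrinking steps of~\cite{goujon}. It starts
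at $z_0=u$ and ends at the damped output $z_J=u-(1-\alpha)\psi$. Let
$\zeta_j=-\ii e^{\ii j\theta}$. Since
$1-\cos\theta\,e^{\ii\theta}=-\ii\sin\theta\,e^{\ii\theta}$, for $1\le j\le J$ we have
\begin{equation}\label{eq:spiral}
  z_{j-1}-z_j=\tfrac12\cos^{j-1}\theta\,\sin\theta\ \zeta_j\psi,
  \qquad
  \operatorname{Re}(\overline{\zeta_j}\,z_j)=\sin(j\theta)\,v .
\end{equation}

Order the $n$ coordinates by decreasing value of $u$. Both $\psi$ and $v$ are nonincreasing in
this order. For $0\le k\le n$, let $s_k$ be the vector equal to $+1$ on the first $k$ coordinates
and to $-1$ on the others. Attach to $z_j$ the vectors $V^k=\zeta_js_k$, of norm $\sqrt n$. They
have two properties.
\begin{enumerate}
  \item[(i)] The step $z_{j-1}-z_j$ is a nonnegative combination of $V^0,\dots,V^n$ with total
    weight at most $5\delta/J$. Indeed, $\psi\in3\delta\operatorname{conv}(s_0,\dots,s_n)$ by
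    \eqref{eq:bend}, and $\frac32\sin\theta\le5/J$.
  \item[(ii)] Among all sign vectors $s$ with $k$ positive entries, $s_k$ maximizes
    $\ip{z_j}{\zeta_js}$. Indeed, this equals $\sin(j\theta)\ip vs$ by \eqref{eq:spiral}, and
    $\sin(j\theta)\ge0$.
\end{enumerate}
Fix $j$ and $k$. Adding the inequalities (ii) for two different activations shows that the pairs
$(z_j,V^k)$, taken over all activations of all the networks, satisfy \eqref{eq:monotone}. The
negative of a spiral is the spiral of $-u$ for the function $t\mapsto-\phi(-t)$, so negatives may
be included as well.

\emph{Step 4: the best point is an input.}
Form a finite list of points of $\C^n$ with their radii. It starts with $0$, of radius $0$, and
the inputs $\pm x_l$, of radius $1$. It continues with all damped affine signals and all spiral
points $z_1,\dots,z_J$, each with its negative, in the order in which they are computed. Let $G$
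be a standard Gaussian vector in $\C^n=\R^{2n}$ with real part $g$. Give a point $z$ of radius $r$
the score $\ip Gz+5\tau r$, and consider the first point of maximal score.

It is not an affine signal, since the score of such a signal is a convex combination of earlier
scores. If it is a spiral point $z_j$, its score is strictly larger than that of $z_{j-1}$, so
\[
  \ip G{z_{j-1}-z_j}<-5\tau\delta/J .
\]
By (i), $\ip G{V^k}<-\tau$ for some $k$. Apply Lemma~\ref{lem:select} once for each pair $(j,k)$.
The first maximizer is a spiral point with probability at most
\[
  J(n+1)\,e^{-\tau^2/(2n)}\le1/n .
\]

\emph{Step 5: conclusion.}
Outside this event, the first maximizer is $0$ or some $\pm x_l$. Radii are nonnegative, so by
Step~2 every undamped output signal $u$ then satisfies
\[
  \ip gu\le\max_l|\ip g{x_l}|+5\tau+3\alpha\|g\|_1 .
\]
On the exceptional event we use $\ip gu\le\|g\|_1$. By Cauchy--Schwarz, this contributes at most
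$\sqrt n$ to the expectation. Subtracting $u(0)$ contributes at most
$\E|\sum_ig_i|\le\sqrt n$. Altogether,
\[
  \E\sup_N\sum_ig_iN(\xi_i)\le\sqrt{2n\log(2d)}+5\sqrt{6n\log(n+2)}+8+2\sqrt n .\qedhere
\]
\end{proof}

\subsection{The size of the certificate, and proof of Theorem~\ref{thm:price}}\label{sec:price}

\begin{lemma}[Shattering]\label{lem:shatter}
Let $\xi_1,\dots,\xi_n\in[-1,1]^d$, $n\ge2$, and $\mu>0$. Suppose that for every
$y\in\{\pm1\}^n$, some $N\in L\N_\infty$ satisfies $y_iN(\xi_i)\ge\mu$ for all $i$. Then
$L\ge c\mu\sqrt{n/\log(2dn)}$.
\end{lemma}

\begin{proof}
Let $\bar g$ be the mean of the $g_i$, and take the network for $y_i=\sgn(g_i-\bar g)$. Since
$|N(\xi_i)-N(0)|\le L$,
\[
  \mu\sum_i|g_i-\bar g|\le\sum_i(g_i-\bar g)\bigl(N(\xi_i)-N(0)\bigr)
  \le\sum_ig_i\bigl(N(\xi_i)-N(0)\bigr)+Ln|\bar g| .
\]
The left side has expectation at least $\mu n/2$. Apply Theorem~\ref{thm:capacity} to the right
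side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
By Lemma~\ref{lem:closure}(b), lower bounds for $p=\infty$ transfer to $p=1$ at the cost of a
factor $d$. So let $p=\infty$.

Take $M=\lfloor1/(4\varepsilon)\rfloor$ and the grid $\{0,1/M,\dots,1\}^d$. Any assignment of the
values $\pm2\varepsilon$ to its $(M+1)^d$ points extends to a 1-Lipschitz function. Networks that
approximate these functions within $\varepsilon$ satisfy the hypothesis of
Lemma~\ref{lem:shatter} with $\mu=\varepsilon$. This gives the bound on $L_p(d,\varepsilon)$. The
same lemma, applied to $\{0,1\}^d$ with $\mu=1$, gives $B_\infty(d)\ge c\,2^{d/2}/\sqrt d$.

For the upper bound on $B_p(d)$, note that each character $\cos(\pi\sum_{i\in S}x_i)$ has
certificate at most $\pi d$, for every $p$. By Parseval's identity, the Fourier coefficients of a
labelling have $\ell^1$ norm at most $2^{d/2}$. Conclude with Lemma~\ref{lem:closure}(a).

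Finally, let $\mathcal B_L$ be the set of functions in $C^s([0,1]^d)$ that are uniform limits of
networks in $L\N_\infty$. It is closed, convex and symmetric, and $\mathcal B_L=L\mathcal B_1$. If
these sets covered $C^s([0,1]^d)$, then by Baire's theorem one of them would contain the unit
ball. Using disjoint bumps, this ball contains functions with arbitrary prescribed values
$\pm c_{s,d}M^{-s}$ on the grid above. Lemma~\ref{lem:shatter} would then give
$L\ge c_{s,d}M^{d/2-s}/\sqrt{\log M}$ for all $M\ge2$, which is impossible when $s<d/2$.
\end{proof}

For part (b), we index the neurons of a layer by a finite probability space $\Omega$. A diagonal
rescaling identifies $L^p(\Omega)$ with $\ell^p_{|\Omega|}$ and preserves the class of
activations. For $K\subset\R^d$ and $u:K\to L^p(\Omega)$, let $\cost(u)$ be the infimum of the
certificates of networks equal to $u$ on $K$. We use three rules.
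\begin{itemize}
  \item A linear operator multiplies the cost by at most its norm. Applying a $\Lambda$-Lipschitz
    function to each coordinate multiplies it by at most $\Lambda$.
  \item $\cost(u\pm v)\le\cost(u)+\cost(v)$, by Lemma~\ref{lem:closure}(a).
  \item If $|u|,|v|\le R$ pointwise, then $\cost(uv)\le2R\,(\cost(u)+\cost(v))$, because
    $4uv=(u+v)^2-(u-v)^2$.
\end{itemize}
We also use Bonami's inequality~\cite{bonami}: a polynomial $P$ of degree $k$ in independent
uniform signs satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$. By duality, for $1<p\le2$, the
orthogonal projection onto polynomials of degree at most $k$ has norm at most $(p'-1)^{k/2}$ from
$L^p$ to $L^2$.

\begin{lemma}[One scale]\label{lem:scale}
Let $1<p<\infty$. Let $h_0,\dots,h_M$ be the hat functions of the grid $\{0,1/M,\dots,1\}$, and
put $H_{\mathbf k}(x)=\prod_ih_{k_i}(x_i)$. If $|a_{\mathbf k}|\le1$ for all $\mathbf k$, then on
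$[0,1]^d$,
\[
  \cost\Bigl(\sum_{\mathbf k}a_{\mathbf k}H_{\mathbf k}\Bigr)\le C_{p,d}\,M .
\]
\end{lemma}

\begin{proof}
Let $\tilde h_k=h_{k-1}+h_k+h_{k+1}$, with $h_{-1}=h_{M+1}=0$, so that $\tilde h_kh_k=h_k$. Let
$\omega_{i,k}$ be independent uniform signs, put $\omega_{\mathbf k}=\prod_i\omega_{i,k_i}$, and
define
\[
  u(x)=\prod_{i=1}^d\sum_k\omega_{i,k}h_k(x_i)=\sum_{\mathbf k}\omega_{\mathbf k}H_{\mathbf k}(x),
  \qquad
  \tilde u(x)=\prod_{i=1}^d\sum_k\omega_{i,k}\tilde h_k(x_i).
\]
Each factor is bounded by $3$ and is a $6M$-Lipschitz function of one input. So $u$ and $\tilde u$
have cost at most $C_dM$.

Let $T$ multiply $\omega_{\mathbf k}$ by $a_{\mathbf k}$ and annihilate all other monomials in the
signs. For $p\ge2$, Bonami's inequality gives
$\|Tv\|_p\le(p-1)^{d/2}\|v\|_2\le(p-1)^{d/2}\|v\|_p$. Since $T$ is self-adjoint, its norm is at
most $(p'-1)^{d/2}$ for $p<2$. Thus $Tu$ has cost at most $C_{p,d}M$, and $|Tu|\le1$ pointwise.
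The product rule now applies to
\[
  \E[\tilde u\cdot Tu]=\sum_{\mathbf k}a_{\mathbf k}H_{\mathbf k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
\emph{Lipschitz functions.}
Let $f$ be 1-Lipschitz. We may assume $f(0)=0$. Let $f_j$ be its piecewise multilinear interpolant
on the grid of mesh $2^{-j}$, and put $f_{-1}=0$. Then $|f-f_j|\le d\,2^{-j}$. The difference
$f_j-f_{j-1}$ is piecewise multilinear on the same grid as $f_j$, and bounded by $3d\,2^{-j}$. By
Lemma~\ref{lem:scale}, its cost is at most $C_{p,d}$. Sum over
$0\le j\le\lceil\log_2(d/\varepsilon)\rceil$.

\emph{Labellings, $p\ge2$.}
The lower bound is \eqref{eq:star}, applied to a labelling with $y(0)=-1$ and $y(e_i)=1$. For the
upper bound, let $\omega\in\{-1,0,1\}^d$ have independent coordinates with probabilities
$\frac14,\frac12,\frac14$. Conditioning on the support of $\omega$, Bonami's inequality gives
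\[
  \|\ip\omega x\|_{L^p}\le\sqrt p\,\|x\|_2\le\sqrt p\,d^{1/2-1/p}\|x\|_p .
\]
Hence $u(x)=\cos(\pi\ip\omega x)$ has cost at most $\pi\sqrt p\,d^{1/2-1/p}$. The functions
$u(x)$, $x\in\{0,1\}^d$, are orthonormal in $L^2$. Let $\rho_x$, $x\in\{0,1\}^d$, be independent
uniform signs on a second probability space. For a labelling $y$, the operator
\[
  T_yv=\sum_xy(x)\,\E[v\,u(x)]\,\rho_x
\]
satisfies $\|T_yv\|_p\le\sqrt p\,\|v\|_2\le\sqrt p\,\|v\|_p$, and it sends $u(x)$ to $y(x)\rho_x$.
Therefore $y(x)=\E[T_yu(x)\cdot T_{\mathbf 1}u(x)]$ has cost at most $4\pi p\,d^{1/2-1/p}$.

\emph{Labellings, $1<p<2$.}
Let $\beta(d)$ be the cost of $x\mapsto\rho_x$ on $\{0,1\}^d$, so that $\beta(1)\le2$. On
$\{0,1\}^{2d}$, the product $\rho'_{x'}\rho''_{x''}$ of two independent families has cost at most
$4\beta(d)$. The operator that sends $\rho'_{x'}\rho''_{x''}$ to $\rho_{(x',x'')}$ and annihilates
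all other monomials has norm at most $p'-1$ from $L^p$ to $L^2$, hence to $L^p$. Thus
$\beta(2d)\le4(p'-1)\beta(d)$. Since $\beta$ is nondecreasing, it grows at most polynomially.
Likewise, the operator that sends $\rho_x$ to $y(x)\rho_x$ and annihilates all other monomials has
norm at most $\sqrt{p'-1}$. We conclude from $y(x)=\E[y(x)\rho_x\cdot\rho_x]$.
\end{proof}

\subsection{Sorting, and proof of Theorem~\ref{thm:sort}}\label{sec:sort}

The simulation below uses two classical operations on Gaussian space: second
quantization~\cite{nelson} and two-point rearrangement~\cite{baernstein}.

\begin{lemma}[Gaussian simulation]\label{lem:simulate}
Let $1\le p<\infty$ and $a=\max(1,d^{1/2-1/p})$. Every scalar ReLU network in $\N_2$ with $d$
inputs is a limit of networks in $a\So_p$, uniformly on compact sets.
\end{lemma}

\begin{proof}
\emph{Step 1: infinitely many neurons.}
Represent $h\in\R^k$ by the function $\hat h(g)=\ip gh$ in $L^p(\gamma_k)$, where $\gamma_k$ is
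the standard Gaussian measure. Its norm is $m_p\|h\|_2$, where $m_p^p=\E|g_1|^p$. So the encoding
of the input has norm at most $am_p$ on $\ell^p_d$. For $k=1$, the functional
$v\mapsto m_p^{-p}\,\E[v(g)\sgn(g)|g|^{p-1}]$ recovers $h$ from $\hat h$, and its norm is $1/m_p$.

Let $W$ have spectral norm at most one. With $g'$ standard Gaussian, put
\[
  (\Gamma_Wv)(g)=\E_{g'}\,v\bigl(W^\top g+(I-W^\top W)^{1/2}g'\bigr).
\]
The argument of $v$ is standard Gaussian, so $\Gamma_W$ is a contraction between the $L^p$ spaces
by Jensen's inequality. It sends $\hat h$ to $\widehat{Wh}$. A bias $b$ is implemented by adding
$\hat b$.

Let $R_j$ change the sign of the coordinate $g_j$, and put
\[
  (S_jv)(g)=
  \begin{cases}
    \max\bigl(v(g),v(R_jg)\bigr)&\text{if }g_j>0,\\
    \min\bigl(v(g),v(R_jg)\bigr)&\text{if }g_j<0.
  \end{cases}
\]
This map sorts pairs of values, so it is 1-Lipschitz on $L^p(\gamma_k)$. Applied to $\hat h$, it
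replaces $h_j$ by $|h_j|$. Hence $\frac12(\mathrm{id}+S_j)$ implements ReLU on coordinate $j$.
Composing these operations computes the given network exactly.

\emph{Step 2: finitely many neurons.}
Take a refining sequence of finite partitions of $\R\setminus\{0\}$ into intervals, symmetric
about $0$ and generating the Borel sets. Let $P_\nu$ be the conditional expectation onto the
corresponding product partition of $\R^k$. Insert $P_\nu$ after the encoding and after each affine
step. The range of $P_\nu$ is a finite-dimensional $\ell^p$ space after diagonal rescaling. A cell
and its reflection have equal measure, so $S_j$ acts on this space as a sorting layer. By
Lemma~\ref{lem:closure}(a), the resulting network lies in $a\So_p$.

The $P_\nu$ are contractions that converge strongly to the identity, and all the other operations
are Lipschitz. So these networks converge pointwise to the given one. They are uniformly
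Lipschitz, so the convergence is uniform on compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
\emph{Upper bound.}
A 1-Lipschitz function on $\ell^p_d$ has Euclidean Lipschitz constant at most
$b=\max(1,d^{1/p-1/2})$. By~\cite[Theorem~1]{goujon}, ReLU networks in $\N_2$ approximate every
Euclidean 1-Lipschitz function uniformly on compact sets. Apply Lemma~\ref{lem:simulate}, and note
that $ab=d^{|1/2-1/p|}$.

\emph{An energy for $p=1$.}
A certificate of at least $1$ is always needed, so assume $d\ge10$. Let $k=2r+1$ be the largest
odd integer at most $d/10$. Then $k\ge d/30$. Let $\mathcal P$ be the Reed--Muller code of
polynomial functions of degree at most $r$ on $X=\F_2^k$. It has dimension $2^{k-1}$ and is
invariant under affine bijections of $X$. For $S\subset X$, let $\rk(S)$ be the dimension of the
space of restrictions of $\mathcal P$ to $S$, and put
\[
  \kappa(S)=\rk(S)+\rk(X\setminus S)-2^{k-1},
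  \qquad
  \En(u)=\int_\R\kappa(\{u>t\})\,dt .
\]
The function $\kappa$ is submodular and invariant under complements, with $\kappa(\emptyset)=0$.
Its Lov\'asz extension $\En$ is therefore convex~\cite{lovasz}, even and positively homogeneous,
and it vanishes on constants. So $\En$ is an energy. By the triangle inequality, a matrix with
$\|W\|_{1\to1}\le1$ does not increase $\En_1$. Neither does sorting, because submodularity gives
\[
  \En(\max(u,v))+\En(\min(u,v))\le\En(u)+\En(v).
\]

\emph{Two cuts.}
On an affine hyperplane $H$, the code restricts to the polynomial functions of degree at most $r$
in $2r$ variables. Hence
\[
  \kappa(H)=2\sum_{j\le r}\binom{2r}j-2^{2r}=\binom{2r}r\le\frac{2^{k-1}}{\sqrt k}.
\]
Let $A$ be the set of points of Hamming weight at most $r$. The evaluation matrix of the monomials
on $A$ is unitriangular, so $\rk(A)=2^{k-1}$. The complement of $A$ is a translate of $A$, so
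$\kappa(A)=2^{k-1}$.

\emph{Conclusion.}
Since $2^ke^{-d/8}<1$, Hoeffding's inequality and a union bound give a linear map
$\F_2^k\to\F_2^d$ that sends every nonzero vector to a vector of weight at least $d/4$. Use it to
identify $X$ with a subset of $\{0,1\}^d$. The function $f=\frac d4\mathbf 1_A$ is 1-Lipschitz on
$X$ for $\ell^1$, so it extends to a 1-Lipschitz function on $\ell^1_d$. On $X$, each coordinate
$x_i$ is zero or the indicator of an affine hyperplane. If $f$ is a limit of networks in $L\So_1$,
then
\[
  \frac d4\,2^{k-1}=\En(f)\le L\sum_{i=1}^d\En(x_i)\le Ld\,\frac{2^{k-1}}{\sqrt k}.
\]
Hence $L\ge\sqrt k/4\ge\sqrt d/22$.
\end{proof}

\section*{Use of AI tools}

The results and the text of this paper were produced by a large language model. The proofs have
not been checked in a proof assistant.

\end{document}
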